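# A Short Proof of Tuy's Theorem on Weakly Exhaustive Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy showed that a nested sequence of simplices produced by radial subdivisions is weakly exhaustive as soon as infinitely many of the subdivisions are longest-edge bisections. We prove this directly: unless the simplices shrink to a point, the required subsequence is found among the steps that created the vertices which the bisections remove. No exhaustiveness criterion and no contraction estimate is needed. The same observation gives a brief, separate proof of Tuy's eccentricity and dominance criterion for exhaustiveness.

**Key words.** Global optimization, branch and bound, radial subdivision, longest-edge bisection, weak exhaustiveness.

## 1. Introduction

A simplicial or conical branch and bound algorithm that fails to terminate produces an infinite sequence of simplices $S_1\supset S_2\supset\cdots$, where $S_{k+1}$ arises from $S_k$ by putting a subdivision point $w^k$ in the place of one vertex. Convergence proofs rest on the limiting behaviour of such a sequence. The most convenient property is *exhaustiveness*, meaning that the diameters tend to zero. It holds when every step bisects a longest edge (Horst [2], Kearfott [5]). It may fail when other subdivisions are allowed between the bisections (see [10], and [1] for further counterexamples concerning exhaustiveness).

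The main theorem of Tuy [10, Theorem 2] describes what remains true for such mixed sequences. If infinitely many steps are bisections, then along some subsequence the subdivision points converge to a vertex of the limit polytope. Moreover, the subsequence can be chosen to avoid the bisections, provided of course that there are infinitely many other steps.

The proof in [10] has three parts. A criterion for exhaustiveness [10, Theorem 1] is first established by colouring the vertices black and white and counting the black ones. Bisections are then brought under this criterion by the estimate that the midpoint of a longest edge is within $\sqrt3/2$ times the diameter of every vertex. Finally, one distinguishes whether or not the remaining steps obey a similar uniform estimate, and extracts the subsequence from its failures. The textbook treatment [11], as we recall it, follows the same route, and we know of no other proof. The recent argument of Korotov [6, Proposition 1] also combines a contraction estimate with a count, and concerns sequences in which every step divides a longest edge. The convergence proofs for pure $\omega$-subdivision [4], [7], [8] concern subdivision points supplied by the bounding linear programs, whereas in Tuy's theorem these points are arbitrary.

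Our purpose is to show that all three parts can be dispensed with. The vertex removed by a bisection is an endpoint of a longest edge. With finitely many exceptions, it was itself the subdivision point of an earlier step, and these earlier steps supply the subsequence.

Two ingredients are taken from [10] and proved again below. One is that the greatest distance from a vertex to the current simplex cannot increase during the life of that vertex, which underlies inequality (4) there. The other is that an endpoint of a diameter of a polytope is a vertex. What we add is to apply the first fact to the *outgoing* vertex, without any assumption on the subdivision points, so that it leads straight to the second.

Section 2 records this observation and deduces Tuy's exhaustiveness criterion from it. Section 3 proves the main theorem, without using that criterion. Neither section relies on any cited result. Section 4 derives the normality of Tuy's subdivision rule for conical algorithms.

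## 2. Outgoing Vertices and Exhaustiveness

Let $S_k=[s^{k1},\dots,s^{kn}]$, $k=1,2,\dots$, be $(n-1)$-simplices in a Euclidean space, $n\ge2$. We assume throughout that $S_{k+1}$ comes from $S_k$ by a *radial subdivision*. That is, one chooses a point $w^k\in S_k$ other than a vertex, and a vertex $v^k=s^{ki_k}$ at which $w^k$ has a positive barycentric coordinate. Then $v^k$ is replaced by $w^k$, which inherits the index $i_k$. Step $k$ is a *bisection* if $w^k$ is the midpoint of a longest edge of $S_k$. In that case $v^k$ is an endpoint of this edge.

The diameters $\delta_k$ of the $S_k$ form a nonincreasing sequence, whose limit we denote by $\delta$. For a point $x$ and a simplex $S$ let
$$r(x,S)=\max\{\|x-y\|:y\in S\}.$$
By convexity the maximum is attained at a vertex of $S$. Hence
$$a_k=r(v^k,S_k),\qquad b_k=r(w^k,S_{k+1})$$
are the lengths of the longest edge *removed* and the longest edge *created* at step $k$.

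**LEMMA.** *To every sufficiently large $k$ one can assign an earlier step $h(k)$ such that $h(k)\to\infty$ and*
$$a_k\le b_{h(k)}.\tag{1}$$

*Proof.* Let $h(k)$ be the last $h<k$ with $i_h=i_k$, which exists for all but at most $n$ values of $k$. Since $k$ is the next step after $h(k)$ to use this index, the map $k\mapsto h(k)$ is injective, so $h(k)\to\infty$. Finally, $v^k=w^{h(k)}$ and $S_k\subset S_{h(k)+1}$, which gives (1). □

**THEOREM 1** (Tuy's criterion). *Let $0<\rho<1$. If $b_k\le\rho\delta_k$ for all $k$, and $a_k>\rho\delta_k$ for infinitely many $k$, then $\delta=0$.*

*Proof.* By (1), for all large $k$,
$$a_k\le\rho\,\delta_{h(k)}.\tag{2}$$
If $\delta_k$ were eventually constant, (2) would give $a_k\le\rho\delta_k$ for all large $k$, contrary to the hypothesis. So $\delta_{k+1}<\delta_k$ for infinitely many $k$. Each such step removes a longest edge, i.e. $a_k=\delta_k$. Letting $k\to\infty$ in (2) along these steps, we get $\delta\le\rho\delta$. □

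**REMARK.** This contains [10, Theorem 1]. The *$\rho$-eccentricity* assumed there at every step is the inequality $r(w^k,S_k)<\rho\delta_k$. It implies $b_k\le\rho\delta_k$, which is the relaxed condition (5) of [10]. The *$\rho$-dominance* assumed at infinitely many steps places $w^k$ in the convex hull of those vertices $s$ of $S_k$ with $r(s,S_k)>\rho\delta_k$. By uniqueness of barycentric coordinates $v^k$ is one of them, so $a_k>\rho\delta_k$.

## 3. Weak Exhaustiveness

Following [10], we call $\{S_k\}$ *weakly exhaustive* if there is an infinite set $H$ of steps such that, as $h\to\infty$ in $H$,
$$s^{hi}\to s^i\ \ (i=1,\dots,n),\qquad w^h\to w,\qquad w\text{ is a vertex of }P=\operatorname{conv}\{s^1,\dots,s^n\}.\tag{3}$$
The polytope $P$ may be degenerate, so the $s^i$ need not all be vertices of it.

**THEOREM 2** (Tuy). *Let $\Delta$ be an infinite set of steps, each of which is a bisection. If infinitely many steps lie outside $\Delta$, then (3) holds for some infinite set $H$ disjoint from $\Delta$. Otherwise $\delta=0$, and (3) holds along the whole sequence.*

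*Proof.* If $\delta=0$, the simplices shrink to a point and (3) holds for every infinite $H$. It therefore suffices to assume $\delta>0$ and to find an infinite $H$, disjoint from $\Delta$, that satisfies (3).

For $k\in\Delta$ we have $a_k=\delta_k\ge\delta$. By the Lemma, the steps $h=h(k)$ with $k\in\Delta$ large form an infinite set on which
$$\max_i\|w^h-s^{hi}\|\ \ge\ b_h\ \ge\ \delta.\tag{4}$$
By compactness, this set has an infinite subset $H$ along which $w^h\to w$ and $s^{hi}\to s^i$ for all $i$. The polytope $P=\operatorname{conv}\{s^1,\dots,s^n\}$ contains $w$ and has diameter $\delta$, so (4) gives $\|w-s^j\|=\delta$ for some $j$. Thus $P$ lies in the closed ball of radius $\delta$ about $s^j$, and $w$ lies on its boundary sphere. Being an extreme point of the ball, $w$ is a vertex of $P$.

If infinitely many $h\in H$ were bisections, then $w$ would be the midpoint of two of the points $s^i$ at distance $\delta>0$ from each other, which is impossible for a vertex. Deleting finitely many elements therefore makes $H$ disjoint from $\Delta$. □

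**REMARKS.** (i) The first assertion is [10, Theorem 2], where it is tacitly understood that infinitely many steps lie outside $\Delta$. The second includes the exhaustiveness of pure bisection, obtained here without the constant $\sqrt3/2$. Unlike [5], the argument gives no rate of decrease.

(ii) The proof holds for any strictly convex norm. It also holds if the steps in $\Delta$ divide a longest edge in a ratio bounded away from $0$ and $\infty$ (cf. the generalized bisections of Horst [3]). One only replaces "midpoint" in the last paragraph by "proper convex combination".

In algorithms, the theorem is used through the following consequence.

**COROLLARY.** *Let $\Delta$ be an infinite set of bisection steps, and let $y^k\in S_k$ satisfy $y^k=w^k$ for $k\notin\Delta$. Let $g$ be continuous on $S_1$, and let $g_k$ be the affine function on $S_k$ that agrees with $g$ at the vertices. Then $g_k(y^k)-g(y^k)\to0$ along a subsequence.*

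*Proof.* If $\delta=0$, this follows from uniform continuity. Otherwise take $H$ disjoint from $\Delta$ as in Theorem 2, and thin it so that the barycentric coordinates of $y^h=w^h$ converge to numbers $\lambda_i$. Since $w=\sum\lambda_is^i$ is a vertex of $P$, we have $s^i=w$ whenever $\lambda_i>0$. Hence
$$g_h(y^h)-g(y^h)\to\sum\lambda_ig(s^i)-g(w)=0.\qquad\square$$

## 4. Application to Conical Algorithms

For completeness we derive the normality theorem [10, Theorem 3]. Let $D\subset R^n$ be a polytope with a vertex at $0$, and let $C\subset R^n$ be compact and convex. Let $S_0$ be an $(n-1)$-simplex such that
$$0\notin\operatorname{aff}S_0,\qquad \operatorname{conv}(\{0\}\cup S_0)\subset C,\qquad D\subset\operatorname{con}S_0,$$
where $\operatorname{con}S$ is the cone generated by $S$. The conical algorithm tests the inclusion $D\subset C$ by successively subdividing $S_0$.

Let $p(x)=\inf\{t>0:x\in tC\}$ be the gauge of $C$. It is convex and positively homogeneous, and it is lower semicontinuous because $\{p\le t\}=tC$ for $t>0$. On $S_0$ it is at most $1$, and it is bounded away from $0$ because $C$ is bounded. A lower semicontinuous convex function that is finite on a simplex is continuous relative to that simplex [9, Theorem 10.2]. So $p$ is continuous on $S_0$.

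For an $(n-1)$-simplex $S\subset S_0$, let $\phi_S$ be the linear function that agrees with $p$ at the vertices of $S$. The algorithm computes
$$\mu(S)=\max\{\phi_S(x):x\in D\cap\operatorname{con}S\}$$
together with a maximizer $x(S)$. It subdivides $S$ only if
$$x(S)\in C\quad\text{and}\quad\mu(S)>1.\tag{5}$$
In this case let $\omega(S)$ be the point of $S$ on the ray from $0$ through $x(S)$.

Fix an integer $N\ge1$ and a sequence $\alpha_l\downarrow0$. Tuy's *normalized $\omega$-subdivision rule* bisects the simplex $S$ selected at iteration $l$ when its generation number in the subdivision tree is divisible by $N$ and $\mu(S)>1+\alpha_l$. In all other cases it subdivides $S$ at $\omega(S)$.

**THEOREM 3** (Tuy). *Under the assumptions of this section the rule is normal, i.e. $\mu(S_k)\to1$ along every infinite path $S_1\supset S_2\supset\cdots$ of the subdivision tree.*

*Proof.* Write $\phi_k$, $\mu_k$, $\omega^k$ for the data of $S_k$. Convexity gives $p(w^k)\le\phi_k(w^k)$, so $\phi_{k+1}\le\phi_k$ on $\operatorname{con}S_{k+1}$. Thus $\mu_k$ is nonincreasing, and it is enough to find a subsequence tending to $1$.

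Let $\Delta$ be the set of steps of the path at which the rule prescribes a bisection. If $\Delta$ is finite, then eventually every $N$-th step satisfies $1<\mu_k\le1+\alpha_{l_k}$, where $l_k\to\infty$ is the iteration at which $S_k$ is subdivided. These steps give the subsequence.

Suppose that $\Delta$ is infinite, and write $x(S_k)=t_k\omega^k$. By (5) we have $t_kp(\omega^k)\le1$, and so
$$1<\mu_k=t_k\phi_k(\omega^k)\le\frac{\phi_k(\omega^k)}{p(\omega^k)}.$$
Since $p$ is bounded away from $0$ on $S_0$, the Corollary with $g=p$ and $y^k=\omega^k$ shows that the right side tends to $1$ along a subsequence. □
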